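# The Gaussian horizon of matchgate quantum Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Gaussian process (QGP) replaces the Haar prior on an unknown matchgate circuit by a Gaussian prior on its expectation values. Existing limit theorems justify this for a fixed number of states, whereas learning needs many. We ask how many training points the Gaussian prior survives. For a typical observable of Majorana degree $m\ge3$ on $n$ qubits, the answer is $N_*=(m!)^{1/(m-1)}(2n)^{m/(m-1)}$, including the constant. On every dataset of at most $(1-\epsilon)N_*$ states measured to inverse-polynomial precision, the QGP predicts asymptotically as well as exact Bayesian inference over the circuit. On an explicit dataset of at most $(1+\epsilon)N_*$ states, it loses a constant amount per label, for every observable. We also give a variational formula for the optimal learning curve of an arbitrary dataset, accurate to half a nat per label. For inputs on a block of qubits, the entire noiseless process jumps from Gaussian in total variation to singular at the same threshold.

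## I. Introduction

Expectation values of random quantum circuits often converge to Gaussian processes, which makes Bayesian prediction a matter of linear algebra [1–3]. Jäger et al. [1] showed that matchgate circuits give such a process with an efficiently measurable kernel. Their proof matches moments for finitely many states as $n\to\infty$. It does not compare the Gaussian posterior with the true posterior when the training set grows with $n$. The two must eventually differ, because a matchgate circuit has $n(2n-1)$ parameters and the degree-$m$ QGP has $\binom{2n}{m}$.

Here we locate the smallest dataset size at which this difference costs a constant amount per label. We call it the *Gaussian horizon*. It lies far below both parameter counts. For quartic observables it is $384^{1/3}n^{4/3}$.

To our knowledge this question has not been considered. Gaussian approximations in growing dimension are known for linear functions of a Haar orthogonal matrix [4,5], while our labels are polynomials of degree $m$. Reeves [6] measured conditional Gaussianity of random projections by a mutual information, as we do. Camilli, Tieplova and Barbier [7] gave sufficient conditions for a Bayesian neural network with Gaussian inputs to be equivalent to a generalized linear model. The parameter count behind our threshold also governs isotropic subspaces of generic forms [8] and the subrank of generic tensors [9]. Those results concern the existence of special restrictions of a tensor. We need the distribution of a random restriction, observed through arbitrary linear measurements.

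## II. Results

### A. Matchgate processes and regret

Fix $m\ge3$, let $M=2n$, and take $n$ large. For a set $S=\{\nu_1<\dots<\nu_m\}$ of Majorana indices, let $P_S=(-i)^{m(m-1)/2}C_{\nu_1}\cdots C_{\nu_m}$. Write $O=\sum_So_SP_S$ and $c(\rho)_S=\operatorname{Tr}[\rho P_S]$. These coefficient vectors belong to $\Lambda^m\mathbb R^M$, which has dimension $d_m=\binom Mm$. For a Haar-random matchgate circuit $U$,

$$
f_U(\rho)=\operatorname{Tr}[U\rho U^\dagger O]=\langle c(\rho),a\rangle,\qquad a=Q^\wedge o. \tag{1}
$$

Here $Q$ is Haar distributed in $\mathbb{SO}(M)$, and $A^\wedge$ denotes the restriction of $A^{\otimes m}$ to $\Lambda^m\mathbb R^M$.

Call $O$ *normalized* if $|o|^2=d_m$, and *random* if the $o_S$ are independent standard Gaussians. In both cases $\mathbb E[aa^\top]=I$. The QGP is the centered Gaussian process with kernel $\langle c(\rho),c(\rho')\rangle$. This is the kernel of Ref. [1] up to a factor $1+\mathcal O(1/n)$ (see Supp. Info. A).

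A *dataset* consists of $N$ states, with kernel matrix $K$, and a Gaussian noise covariance $R\succ0$. It is fixed before $U$ and the random observable are drawn. After multiplying the labels by $R^{-1/2}$,

$$
y=La+\xi,\qquad \xi\sim\mathcal N(0,I_N),\qquad LL^\top=R^{-1/2}KR^{-1/2}. \tag{2}
$$

Two learners predict the labels one at a time. The first uses the QGP. The second knows $O$ and uses the exact Haar posterior, so it is optimal. By the chain rule, the expected total excess logarithmic loss of the QGP is

$$
\mathrm{Reg}_O=\mathrm{KL}\big(\mathrm{law}(y\mid O)\,\big\|\,\mathcal N(0,I+LL^\top)\big).
$$

This regret also controls point predictions. If $\mu_j,v_j$ are the QGP predictive mean and variance of label $j$, and $\mu_j^*$ is the exact predictive mean, then $\sum_j\mathbb E(\mu_j-\mu_j^*)^2/(2v_j)\le\mathrm{Reg}_O$.

Let $\gamma=\frac12\log\det(I+LL^\top)$ be the information gain of the QGP [10]. Let $I_O=I(Q;y)$ be the true information gain at fixed $O$. Since the two laws of $y$ have the same second moments,

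$$
\mathrm{Reg}_O=\gamma-I_O\quad(O\text{ normalized}),\qquad
\mathbb E\,\mathrm{Reg}_O=\gamma-\mathbb E I_O=I(o;y)\quad(O\text{ random}). \tag{3}
$$

Our errors are expressed through

$$
\ell=\log(M+\|L\|^2),\qquad \vartheta=\ell\,(\gamma/M^2)^{1/3}.
$$

Polynomially many labels with inverse-polynomial noise give $\ell=\mathcal O(\log n)$. The symbol $\lesssim$ hides constants depending only on $m$ and, where present, $\epsilon$.

### B. The Gaussian horizon

Define

$$
r_*=(m!\,M)^{1/(m-1)},\qquad N_*=Mr_*=r_*^m/m!\,.
$$

**Theorem 1 (Horizon).** *Fix $\epsilon\in(0,1)$.*

*(a) For random $O$, every dataset with $\operatorname{rank}K\le(1-\epsilon)N_*$ satisfies $\mathbb E\,\mathrm{Reg}_O\lesssim\vartheta\gamma$.*

*(b) There is a dataset of $N\le(1+\epsilon)N_*$ states, with $K=I$ and a noise variance independent of $n$, such that $\mathrm{Reg}_O\gtrsim\gamma\gtrsim N$ for every normalized $O$. The same bound holds on average for random $O$.*

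In part (a), $\gamma\le\frac12\ell\operatorname{rank}K$ and $N_*=\mathcal O(n^{3/2})$. When $\ell=\mathcal O(\log n)$, the regret per label is therefore $\mathcal O(n^{-1/6}\log^{7/3}n)$. The states are arbitrary, and no condition on their overlaps or tensor contractions is needed.

The dataset in part (b) consists of the probe states $(\mathbb 1+P_S)/2^n$, with $S$ ranging over the $m$-subsets of slightly more than $r_*$ Majoranas.

### C. The learning curve of an arbitrary dataset

For real symmetric $M\times M$ matrices $q$, define

$$
\mathcal J=\inf_{0\preceq q\prec I}\Big\{-\frac M2\log\det(I-q)+\frac12\log\det\big(I+L(I-q^\wedge)L^\top\big)\Big\}. \tag{4}
$$

**Theorem 2 (Learning curve).** *For every dataset and every normalized observable, $I_O\le\mathcal J$. For a random observable,*

$$
\mathcal J-\tfrac12\operatorname{rank}K-\mathcal O(\vartheta\gamma)\le\mathbb E I_O\le\mathcal J,
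$$

*where the implied constant depends only on $m$.*

The first term of Eq. (4) pays for learning the rows of $Q$ to an accuracy described by $q$. The second is the information gain of a QGP with the residual kernel $\langle c(\rho),(I-q^\wedge)c(\rho')\rangle$. The choice $q=0$ gives the original QGP.

The error $\vartheta\gamma$ is $o(\gamma)$ whenever $\gamma\ll M^2/\ell^3$. Conversely, $q=(1-\sigma)I$ with $\sigma^{-1}=1+\|L\|_{\rm HS}^2$ gives $\mathcal J\lesssim M^2\ell$. Thus $\mathrm{Reg}_O=(1-o(1))\gamma$ whenever $\gamma\gg M^2\ell$. The two statements cover all datasets outside a polylogarithmic window.

### D. A cutoff for the whole process

For inputs confined to a block of qubits, the threshold holds in total variation and without noise.

**Theorem 3 (Cutoff).** *Consider the process (1) simultaneously on all states $\rho\otimes\mathbb 1/2^{n-s}$, where $\rho$ is a state of the first $s$ qubits. Let $\mathrm{TV}_O$ be the total variation distance between its law at fixed $O$ and the QGP. Fix $\epsilon\in(0,1)$.*

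*(a) If $2s\le(1-\epsilon)r_*$, then $\mathbb E\,\mathrm{TV}_O\to0$ for random $O$.*

*(b) If $2s\ge(1+\epsilon)r_*$, then $\mathrm{TV}_O=1$ for every $O$.*

Below the cutoff, for most $O$, no protocol querying these states can distinguish the circuit from the QGP with non-vanishing advantage. This includes adaptive protocols such as Bayesian optimization, even with unlimited exact queries and knowledge of $O$.

| Degree $m$ | QGP parameters | Circuit parameters | Horizon $N_*$ | Critical block $r_*$ |
|---|---|---|---|---|
| 3 | $\Theta(n^3)$ | $\Theta(n^2)$ | $\sqrt{48}\,n^{3/2}$ | $(12n)^{1/2}$ |
| 4 | $\Theta(n^4)$ | $\Theta(n^2)$ | $384^{1/3}n^{4/3}$ | $(48n)^{1/3}$ |
| 6 | $\Theta(n^6)$ | $\Theta(n^2)$ | $46080^{1/5}n^{6/5}$ | $(1440n)^{1/5}$ |

**Table I. Gaussian horizons in low degree.** The critical block size counts Majorana modes.

## III. Discussion

These results justify the matchgate QGP as a predictor on superlinearly many data points and identify where that guarantee ends. The earliest failure comes from data concentrated on few modes. A block of $r$ Majoranas supports $\binom rm$ linearly independent labels, but these depend on only $Mr$ entries of $Q$. The process stays Gaussian until the two counts meet, and no other arrangement of states causes extensive regret sooner.

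Spread-out data can last longer. Take distinct probe states with a common noise variance, and suppose each Majorana occurs in at most $\lambda$ of them. Lemma 4 below, with $F=\{0\}$, gives $\mathbb E\,\mathrm{Reg}_O\lesssim\ell\gamma\lambda/M$. This permits nearly $n^2$ labels.

Our positive results concern typical observables, exact kernels and Gaussian label noise. A structured observable may have a shorter horizon. Theorems 1 and 2 concern non-adaptive datasets, and we do not claim that the exact posterior is efficiently computable. It remains open whether Theorem 1(a) holds in total variation, and how to close the half-nat gap in Theorem 2.

## IV. Methods

### Sketch of the proof of Theorem 1

A greedy argument finds a small subspace $F$ of *heavy* modes, such that each direction outside $F$ is probed much less than $M$ times. The labels split into a part in $\Lambda^mF$ and a *light* remainder.

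Rotations of $F^\perp$ fix the heavy part and randomize the remainder. Integration by parts along these rotations gives a Stein kernel. We convert it into an entropy bound by the method of Ledoux, Nourdin and Peccati [11].

For the heavy part we use a conditional second moment, as in spiked tensor models [12]. Two independent circuits interact only through a corner $B$ of their relative rotation. Hölder's inequality, used as for hypergraph spectral radii [13], bounds the contribution of any dataset by that of a full block. The comparison with the Haar probability of $B$ then reduces to one scalar inequality, which holds for all $m\ge3$ up to the parameter count.

---

# Supplemental Information

## A. Theory preliminaries

### 1. Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\phi$ for the standard Gaussian density.

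Let $A^\oplus$ be the restriction to $\Lambda^m\mathbb R^M$ of the sum of $m$ copies of $A$, one acting on each tensor factor. By Cauchy–Schwarz,

$$
A^\oplus(A^\oplus)^\top\preceq m\,(AA^\top)^\oplus. \tag{A1}
$$

For a unit vector $e$, let $n_e=(ee^\top)^\oplus$. For a subspace $F\subset\mathbb R^M$ with orthogonal projector $\pi_F$, put

$$
r=\dim F,\qquad \Pi=\pi_F^\wedge,\qquad \Pi^\perp=I-\Pi,\qquad \Sigma=I+L\Pi^\perp L^\top.
$$

The operator $(I-\pi_F)^\oplus$ counts indices outside $F$. Hence

$$
\Pi^\perp\preceq(I-\pi_F)^\oplus\preceq m\Pi^\perp. \tag{A2}
$$

The kernel of Ref. [1] is ours multiplied by $\chi=m!\,|o|^2/M^m$. In every fixed moment, $\chi-1=\mathcal O(1/M)$ and $\chi^{-1}=\mathcal O(1)$. Differentiating the Gaussian log-likelihood in $\chi$ shows that this factor changes the expected regret by $\mathcal O(\gamma/M)$. In Theorem 3(a), it changes total variation by $\mathcal O(\sqrt{N_*}/M)=o(1)$.

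### 2. Standard facts

We use three published results.

* **Wilks' distribution [14].** Let $B$ be an $r\times r$ corner of a Haar matrix in $\mathbb{SO}(M)$, with $2r\le M$. Then $\det(I-B^\top B)$ is distributed as a product of independent $\mathrm{Beta}(\frac{M-r-i+1}2,\frac r2)$ variables, $1\le i\le r$.
* **Concentration [15].** On $\mathbb{SO}(M)$, a function $g$ that is 1-Lipschitz in Hilbert–Schmidt norm satisfies $\Pr(|g-\mathbb Eg|>t)\le2e^{-cMt^2}$, with $c>0$ absolute. For smooth $g$, $\operatorname{Var}g\lesssim M^{-1}\mathbb E|\nabla g|^2$.
* **De Bruijn's identity [11].** Let $p_t$ be the density of $z_t=\sqrt t\,z+\sqrt{1-t}\,g$, where $z$ has finite variance and $g$ is an independent standard Gaussian. Then $\mathrm{KL}(\mathrm{law}(z)\|\phi)=\int_0^1\mathbb E|\nabla\log(p_t/\phi)(z_t)|^2\,\frac{dt}{2t}$.

### 3. Two elementary estimates

For a contraction $B$ with singular values $s_i$, define

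$$
\mathcal D(B)=-\log\det(I-B^\top B)\ge\sum_is_i^2.
$$

**Lemma 1.** *For a Haar corner of size $r\le M/8$,*

$$
\mathbb E\,e^{(M/2-r)\mathcal D}\le M^{r^2},\qquad \mathbb E\,e^{M\mathcal D/4}\le e^{\mathcal O(r^2)}.
$$

*Proof.* Let $\psi$ be the digamma function and $b_0=(M-2r+1)/2$. Take $V\sim\mathrm{Beta}(b,r/2)$ with $b\ge b_0>t>0$. Concavity of $\psi$ gives

$$
\log\mathbb EV^{-t}=\int_0^{r/2}[\psi(b+u)-\psi(b-t+u)]\,du\le\frac r2[\psi(b_0)-\psi(b_0-t)].
$$

For $t=M/2-r$, the last bracket is $\psi(b_0)-\psi(1/2)\le2\log M$. For $t=M/4$, it is bounded. Multiply over the $r$ factors in Wilks' distribution. ∎

**Lemma 2.** *For $u\in[0,1]$, we have $1.09\,u^{21/20}\le\log(1+u+u^2)$.*

*Proof.* Let $h(u)=\log(1+u+u^2)$ and $g(u)=h(u)/u$. The function $uh'-h$ vanishes at zero. Its derivative $uh''$ has the sign of $1-2u-2u^2$. So $g'$ changes sign at most once, from positive to negative, and the minimum of $g$ on an interval is at an endpoint.

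We have $g(0^+)=1$, $g(1/6)>1.06$, $g(1/3)>1.10$ and $g(1)>1.09$. On the three intervals between these points, $1.09\,u^{1/20}$ is at most $1$, $1.04$ and $1.09$, respectively. ∎

## B. Heavy and light modes

Throughout this section $O$ is random. In particular, $a$ is unconditionally a standard Gaussian vector.

### 1. Few modes are heavy

**Lemma 3.** *For every $\lambda>0$ there is a subspace $F$ with $r\le2m^2\gamma/\lambda$ such that*

$$
\operatorname{tr}[\Sigma^{-1}Ln_eL^\top]\le\lambda\qquad\text{for every unit vector }e\perp F. \tag{B1}
$$

*Proof.* Let $H_F=I+L(I-\pi_F)^\oplus L^\top$. Then $\log\det H_F\ge0$, and $\log\det H_{\{0\}}=\log\det(I+mLL^\top)\le2m\gamma$.

Start from $F=\{0\}$. Whenever some $e$ violates (B1), add it to $F$. This subtracts $Ln_eL^\top$ from $H_F$. By concavity, $\log\det H_F$ drops by at least $\operatorname{tr}[H_F^{-1}Ln_eL^\top]$. Since $H_F\preceq m\Sigma$ by (A2), the drop exceeds $\lambda/m$. The procedure therefore stops after at most $2m^2\gamma/\lambda$ steps. ∎

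### 2. The light part is nearly independent Gaussian noise

Write $y=L\Pi a+w$, where $w=L\Pi^\perp a+\xi\sim\mathcal N(0,\Sigma)$. The vector $\Pi a=(\pi_FQ)^\wedge o$ is a function of $\mathcal F=(o,\pi_FQ)$.

**Lemma 4.** *If (B1) holds and $r\le M/8$, then*

$$
\mathcal E:=I(\mathcal F;w)\le\frac{8m\,\ell\gamma\lambda}{M-r-1}.
$$

*Proof.* Put $b=M-r$ and $T=\Sigma^{-1/2}L\Pi^\perp$. Since $TT^\top=I-\Sigma^{-1}$,

$$
\|T\|^2\le1-e^{-\ell},\qquad \|T\|_{\rm HS}^2\le\log\det\Sigma\le2\gamma.
$$

Also, (B1) reads $\operatorname{tr}[Tn_eT^\top]\le\lambda$ for unit $e\perp F$.

*Integration by parts.* Choose an orthonormal basis $e_1,\dots,e_b$ of $F^\perp$. Let $X$ range over the operators $(e_ie_j^\top-e_je_i^\top)^\oplus$ with $i<j$. The operator $\Omega=\sum_XXX^\top$ equals $j(b-j)$ on tensors with exactly $j$ indices outside $F$. Thus $\Omega\succeq(b-1)\Pi^\perp$. Let $\Omega^{-1}$ denote its pseudoinverse.

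Given $\mathcal F$, the law of $a$ is invariant under each $e^{tX}$. Differentiate $\mathbb E[Xa\,h(a)\mid\mathcal F]$ along this flow and sum over $X$. For smooth $h$, this gives

$$
\mathbb E[\Pi^\perp a\,h(a)\mid\mathcal F]=\mathbb E[\tau(a)\nabla h(a)\mid\mathcal F],\qquad
\tau(a)=\Omega^{-1}\sum_XXaa^\top X^\top. \tag{B2}
$$

Set $\Delta=T\tau(a)T^\top-TT^\top$. Unconditionally, $\mathbb E\Delta=0$.

*Variance.* Let $t_i^\top$ be the rows of $T$. Then $\Delta_{ij}$ is the centered quadratic form in $a$ with matrix $W_{ij}=\sum_XX^\top\Omega^{-1}t_it_j^\top X$. Its variance is at most $2\|W_{ij}\|_{\rm HS}^2$. Summing over $i,j$ gives

$$
\mathbb E\|\Delta\|_{\rm HS}^2\le2\operatorname{tr}(GG'),
$$

where $G$ and $G'$ are the Hilbert–Schmidt Gram matrices of the families $(TX)_X$ and $(T\Omega^{-1}X)_X$.

First, $\operatorname{tr}G'=\operatorname{tr}[T\Omega^{-1}T^\top]\le2\gamma/(b-1)$. Second, a combination of the $X$ with unit coefficient vector is $A^\oplus$, for an antisymmetric $A$ supported on $F^\perp$ with $\operatorname{tr}AA^\top=2$. By (A1) and the spectral decomposition of $AA^\top$,

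$$
\|TA^\oplus\|_{\rm HS}^2\le m\operatorname{tr}[T(AA^\top)^\oplus T^\top]\le2m\lambda.
$$

So $\|G\|\le2m\lambda$, and

$$
\mathbb E\|\Delta\|_{\rm HS}^2\le\frac{8m\gamma\lambda}{b-1}. \tag{B3}
$$

*Entropy.* Apply de Bruijn's identity to $z=\Sigma^{-1/2}w$, conditionally on $\mathcal F$. Its interpolation can be realized as $z_t=\sqrt t\,Ta+V_t^{1/2}g$, where $V_t=I-tTT^\top$. For a test vector field $\varphi$, Eq. (B2) and Gaussian integration by parts give

$$
\mathbb E[z_t\cdot\varphi-\operatorname{div}\varphi\mid\mathcal F]
=t\,\mathbb E\Big[\sum_{ij}\Delta_{ij}\partial_j\varphi_i\,\Big|\,\mathcal F\Big]
=t\,\mathbb E[\varphi\cdot\Delta V_t^{-1/2}g\mid\mathcal F],
$$

with $\varphi$ evaluated at $z_t$. Hence $\nabla\log(p_t/\phi)(z_t)=t\,\mathbb E[\Delta V_t^{-1/2}g\mid z_t,\mathcal F]$. Jensen's inequality now yields

$$
\mathcal E\le\frac12\,\mathbb E\|\Delta\|_{\rm HS}^2\int_0^1\frac{dt}{1-t(1-e^{-\ell})}\le\ell\,\mathbb E\|\Delta\|_{\rm HS}^2,
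$$

because $\ell\ge1$. Insert (B3). ∎

### 3. A second moment for the heavy part

Let $m\le r\le M/8$, and let $E\subset\Lambda^mF$ be a subspace of dimension $k$. For $0<\varsigma<1$, let $p_o$ be the density on $E$, at fixed $o$, of

$$
x=\sqrt\varsigma\,\pi_Ea+\sqrt{1-\varsigma}\,g.
$$

Then $\mathbb E_op_o=\phi$. The smoothing only ensures that densities exist. All our estimates are uniform in $\varsigma$.

Take two copies of $x$ with the same $o$ and independent circuits $Q,Q'$ and noises. Given $Q,Q'$, they are jointly Gaussian with cross-covariance

$$
A=\varsigma A_B,\qquad A_B=\pi_EB^\wedge|_E,\qquad B=\pi_FQQ'^\top\pi_F.
$$

Here $B$ is a Haar corner of size $r$. Writing $\phi_A$ for the joint density of the two copies,

$$
\mathbb E_o\frac{p_o(x)^2}{\phi(x)^2}=\mathbb E_BZ_B(x),\qquad Z_B(x)=\frac{\phi_A(x,x)}{\phi(x)^2}. \tag{B4}
$$

**Lemma 5.** *Suppose $k\le(1-\epsilon)N_*$. There are a constant $\beta=\beta(m,\epsilon)<1$ and a function $\zeta\ge0$ on $E$, with $\mathbb E_{x\sim\phi}\zeta(x)\lesssim r^2\log M$, such that*

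$$
\log Z_B(x)\le\frac{\beta M}{2}\,\mathcal D(B)+2\zeta(x) \tag{B5}
$$

*for all $x$ and all contractions $B$ on $F$. If also $r\le(1-\beta)M/2$, then $I(o;\pi_Ea)\lesssim r^2\log M$.*

*Proof.* Put $\alpha=(1-\epsilon)^{1-1/m}$. The definition of $N_*$ gives

$$
k^{1-1/m}(m!)^{-1/m}\le\alpha M. \tag{B6}
$$

Choose $\delta>0$ with $\beta=(1+\delta)\alpha<1$, and define

$$
\zeta(x)=\max\Big\{0,\ |x|^2-(1+\delta)k,\ \sup_{\|B\|\le1}\big(x^\top A_Bx-(1+\delta)\|A_B\|_1\big)\Big\}.
$$

*The size of $\zeta$.* Define $t$ by $(1-2t)^{-1}=1+\delta$. For any contraction $W$, diagonalizing its symmetric part gives $\mathbb Ee^{tx^\top Wx}\le e^{(1+\delta)t\|W\|_1}$.

The contractions on $F$ have an $M^{-2}$-net in operator norm with at most $(3M^2)^{r^2}$ points. With $B$ restricted to this net, the expected maximum defining $\zeta$ is therefore $\mathcal O(r^2\log M)$. Since $\|B^\wedge-B'^\wedge\|\le m\|B-B'\|$, passing to all $B$ adds at most $mM^{-2}(|x|^2+(1+\delta)k)$. This has bounded expectation.

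*The Gaussian density.* Let $V$ be the covariance of $\phi_A$ and $v=(x,x)$. We have $\det V=\det(I-A^\top A)$ and $v^\top V^{-1}v\ge|v|^4/(v^\top Vv)$. Hence

$$
\log Z_B(x)\le-\frac12\log\det(I-A^\top A)+h(|x|^2,x^\top Ax),\qquad h(u,v)=\frac{uv}{u+v}. \tag{B7}
$$

The last term is nonpositive if $x^\top Ax\le0$. On nonnegative arguments, $h$ is homogeneous of degree one, and is increasing and 1-Lipschitz in each argument. In all cases, the last term is thus at most $(1+\delta)h(k,\|A\|_1)+2\zeta(x)$.

*Comparison with a block.* The singular values $\sigma_j(A)$ are dominated by the $k$ largest products $s_S=\prod_{i\in S}s_i$ of $m$ singular values of $B$. For $t>0$ and $p\ge1$, Hölder's inequality gives

$$
\sum_j\sigma_j(A)^t\le k^{1-1/p}\Big(\frac1{m!}\Big(\sum_is_i^{tp}\Big)^m\Big)^{1/p}. \tag{B8}
$$

Take $p=m$ and $t=2,4,6,\dots$, apply (B6), and sum the logarithmic series. This gives

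$$
-\log\det(I-A^\top A)\le-\alpha M\sum_i\log(1-s_i^{2m}). \tag{B9}
$$

Next let $\theta=7/10$. The weighted arithmetic–geometric mean inequality gives

$$
h(u,v)\le\theta^\theta(1-\theta)^{1-\theta}u^{1-\theta}v^\theta\le0.545\,u^{1-\theta}v^\theta.
$$

Apply (B8) with $t=1$ and $p=\theta m\ge21/10$, followed by (B6) and Lemma 2:

$$
h(k,\|A\|_1)\le\frac{\alpha M}2\sum_i1.09\,s_i^{\theta m}
\le\frac{\alpha M}2\sum_i\log(1+s_i^2+s_i^4)
\le\frac{\alpha M}2\sum_i\log\frac{1-s_i^{2m}}{1-s_i^2}. \tag{B10}
$$

Substituting (B9) and (B10) into (B7) proves (B5).

*Mutual information.* Jensen's inequality conditional on $x$, followed by (B4), (B5) and Lemma 1, gives

$$
I(o;x)\le\mathbb E_x\log\mathbb E_BZ_B(x)\le r^2\log M+2\,\mathbb E\zeta.
$$

Let $\varsigma\to1$ and use lower semicontinuity of mutual information. ∎

## C. Proofs of the main theorems

### 1. Choice of the heavy subspace

The case $\gamma=0$ is trivial. If $\gamma/M^2$ exceeds a small constant, then $\vartheta\gtrsim1$. Theorem 1(a) and the lower bound in Theorem 2 then follow from $\mathbb E\,\mathrm{Reg}_O\le\gamma$ and $\mathcal J\le\gamma$.

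Otherwise, apply Lemma 3 with $\lambda=(\gamma M)^{1/3}$. This gives $r/M\le2m^2(\gamma/M^2)^{2/3}$, which is small enough for Lemmas 1, 4 and 5. By Lemma 4,

$$
\mathcal E+r^2\log M+\frac{r\gamma}M\lesssim\vartheta\gamma. \tag{C1}
$$

### 2. Proof of Theorem 2

*Upper bound.* Fix $q$ and work in a basis that diagonalizes it. Introduce the side information

$$
\Theta=q^{1/2}Q+(I-q)^{1/2}G/\sqrt M,
$$

where $G$ has independent standard Gaussian entries. Every entry of $\Theta$ has second moment $1/M$. Since Gaussians maximize entropy at fixed second moments,

$$
I(Q;\Theta)\le-\frac M2\log\det(I-q).
$$

Estimate $a$ by $\hat a=(q^{1/2}\Theta)^\wedge o$. Minors are affine in each entry, so $\mathbb E[\Theta^\wedge\mid Q]=(q^{1/2}Q)^\wedge$. Therefore $\mathbb E[\hat aa^\top]=q^\wedge$.

The law of $\Theta$ is invariant under right multiplication by $\mathbb{SO}(M)$. Averaging over this action replaces $oo^\top$ by $I$, and gives

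$$
\mathbb E[\hat a\hat a^\top]=(q^{1/2})^\wedge\,\mathbb E[(\Theta\Theta^\top)^\wedge]\,(q^{1/2})^\wedge.
$$

The middle factor is diagonal, because flipping the signs of any two rows preserves the law of $\Theta$. Given $Q$, the rows are independent and have expected squared norm one. By Hadamard's inequality, the diagonal entries are at most one. It follows that

$$
\mathbb E[(a-\hat a)(a-\hat a)^\top]\preceq I-q^\wedge.
$$

The Gaussian entropy bound, applied to $y-L\hat a$, gives $I(Q;y\mid\Theta)\le\frac12\log\det(I+L(I-q^\wedge)L^\top)$. Finally, $I(Q;y)\le I(Q;\Theta)+I(Q;y\mid\Theta)$. This proves $I_O\le\mathcal J$. For random $O$, condition every entropy on $o$ and average the second moments over $o$.

*Lower bound.* Let $y'=L\Pi a+w'$, where $w'\sim\mathcal N(0,\Sigma)$ is independent of everything else. Let $p'_o$ be the density of $y'$ given $o$. By data processing, the relative entropy of $(o,y)$ with respect to $(o,y')$ is at most $\mathcal E$. Writing $\mathsf h$ for differential entropy, the variational formula for relative entropy gives

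$$
-\mathsf h(y\mid o)\le\mathcal E+\mathbb E\log p'_o(y)\le2\mathcal E+\log\mathbb E_o\int(p'_o)^2. \tag{C2}
$$

The last expectation is the density at zero of the difference of two copies of $y'$ sharing $o$. Given their circuits, this difference is Gaussian with covariance

$$
V_B=2I+L\big(2I-B^\wedge-(B^\wedge)^\top\big)L^\top,
$$

where the Haar corner $B$ is extended by zero outside $F$. Put $q=B^\top B$. Positivity of $(I-B^\wedge)^\top(I-B^\wedge)$ implies $V_B\succeq I+L(I-q^\wedge)L^\top$. By the definition of $\mathcal J$,

$$
(\det V_B)^{-1/2}\le\min\{1,e^{-\mathcal J+M\mathcal D/2}\}\le e^{(1-2r/M)(-\mathcal J+M\mathcal D/2)}.
$$

Lemma 1 and (C2) now give

$$
\mathsf h(y\mid o)\ge\frac N2\log(2\pi)+\Big(1-\frac{2r}M\Big)\mathcal J-r^2\log M-2\mathcal E.
$$

Subtract $\mathsf h(\xi)=\frac N2\log(2\pi e)$, and use $\mathcal J\le\gamma$ and (C1). Components of $y$ orthogonal to the range of $L$ are pure noise. Discarding them beforehand replaces $N$ by $\operatorname{rank}K$. ∎

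### 3. Proof of Theorem 1

(a) Let $E$ be the range of $\Pi L^\top$ and put $x=\pi_Ea$. Then $\dim E\le\operatorname{rank}K$. Moreover, $x$ is a function of $\mathcal F$, and $y=L\Pi x+w$. By Eq. (3),

$$
\mathbb E\,\mathrm{Reg}_O=I(o;y)\le I(o;x)+I(o,x;w)\le I(o;x)+\mathcal E.
$$

If $r<m$, then $x=0$. Otherwise Lemma 5 bounds $I(o;x)$. In both cases (C1) concludes the proof.

(b) Let $r=\lfloor(1+\epsilon)^{1/m}r_*\rfloor$, and let $F$ be the span of the first $r$ modes. Take the $N=\binom rm\le(1+\epsilon)N_*$ states $(\mathbb 1+P_S)/2^n$ with $S\subset\{1,\dots,r\}$, and set $R=I/\mu$ with $\mu>1$. Their coefficient vectors form an orthonormal basis of $\Lambda^mF$. Thus $K=I$ and $\gamma=\frac N2\log(1+\mu)$.

Since $Mr/N\to(1+\epsilon)^{-(m-1)/m}$, we have $Mr\le(1-c)N$ for some $c=c(m,\epsilon)>0$. Choosing $q=(1-1/\mu)\pi_F$ in Eq. (4) gives

$$
\mathcal J\le\frac{Mr}2\log\mu+\frac N2\log(1+m)\le(1-c)\gamma+\frac N2\log(1+m).
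$$

For a sufficiently large constant $\mu$, this is at most $(1-c/2)\gamma$. Apply Theorem 2 and Eq. (3). ∎

### 4. Proof of Theorem 3

Let $F$ be the span of the first $r=2s$ modes. The coefficient vectors of the stated inputs span $E=\Lambda^mF$. Observing the whole process is therefore equivalent to observing $\Pi a$.

(b) The vector $\Pi a=(\pi_FQ)^\wedge o$ is a polynomial function of $Mr$ real variables. For $r\ge(1+\epsilon)r_*$ and large $n$, we have $Mr<\binom rm$. Its range has Lebesgue measure zero in $E$, so its law is singular to the Gaussian.

(a) Enlarging $F$ cannot decrease total variation. We may thus take $r=\lfloor(1-\epsilon)r_*\rfloor$, so that $r\to\infty$ and $r^2=\mathcal O(M)$.

*Truncation.* In the notation of Lemma 5, let $\mathcal T=\{x:\zeta(x)\le Mr/\log M\}$. By Markov's inequality, $\phi(\mathcal T^c)\to0$. Cauchy–Schwarz and (B4) give

$$
\mathbb E_o\int|p_o-\phi|\le2\phi(\mathcal T^c)+\Big(\mathbb E_{x\sim\phi}\mathbb E_B[\mathbf 1_{\mathcal T}Z_B(x)]-\phi(\mathcal T)\Big)^{1/2}.
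$$

It suffices to show that the double expectation is at most $1+o(1)$, uniformly in $\varsigma$. The smoothing is then removed by lower semicontinuity of total variation and Fatou's lemma. Fix a small constant $\eta\in(0,1)$, to be chosen below.

*Large corners.* By (B5) and Lemma 1, the event $\mathcal D>\eta r$ contributes at most

$$
\exp\Big(\frac{2Mr}{\log M}+r^2\log M-\Big(\frac{(1-\beta)M}2-r\Big)\eta r\Big)=o(1).
$$

*Small corners.* On $\mathcal D\le\eta r$, drop the restriction to $\mathcal T$. The ratio $\phi_A(x,x)/\phi(x)$ is a centered Gaussian density evaluated at $(I-A)x$. Integrating over $x$ gives

$$
\mathbb E_xZ_B(x)=\det(I-\varsigma B^\wedge)^{-1}\le e^W,\qquad W=\sum_{j\ge1}\frac{|\operatorname{tr}(B^j)^\wedge|}{j}.
$$

We show that $W\to0$ in probability and that $e^W\mathbf 1_{\mathcal D\le\eta r}$ is bounded in $L^2$. Together these facts prove the required estimate.

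By Lemma 1 and $r^2=\mathcal O(M)$, there is a constant $t_0$ such that

$$
\Pr(\mathcal D>t)\le e^{-Mt/8}\qquad(t\ge t_0). \tag{C3}
$$

We also use the expansion over permutations $\pi$ of $m$ objects,

$$
\operatorname{tr}B^\wedge=\frac1{m!}\sum_\pi\operatorname{sgn}(\pi)\prod_{c\text{ a cycle of }\pi}\operatorname{tr}B^{|c|}. \tag{C4}
$$

*Convergence in probability.* Concentration and a net on the unit sphere of $F$ give $\|B\|=\mathcal O(\sqrt{r/M})$ in probability. The variable $\operatorname{tr}B$ has mean zero and variance $r/M$. The variable $\operatorname{tr}B^2$ has mean $r/M$ and variance $\mathcal O(r^2/M^2)$, by the variance inequality in Supp. Info. A. For $j\ge3$, we have $|\operatorname{tr}B^j|\le\|B\|^{j-2}\mathcal D$.

Thus $\operatorname{tr}B^j\to0$ in probability for each fixed $j$. By (C4), applied to $B$ and $B^2$, the first two terms of $W$ tend to zero. The remaining terms sum to at most

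$$
\sum_{j\ge3}\sum_Ss_S^j\le\frac{\mathcal D^m\|B\|^m}{1-\|B\|^m},
$$

which also tends to zero in probability by (C3).

*The $L^2$ bound.* Since $|\operatorname{tr}B^j|\le\mathcal D^{j/2}$ for $j\ge2$, Eq. (C4) bounds the first term of $W$ by $|\operatorname{tr}B|^m+\mathcal D^{m/2}$. The other terms sum to at most

$$
\sum_S\sum_{j\ge2}\frac{s_S^j}j\le\sum_{j\ge1}\frac1j\sum_Ss_S^{2j}\le\sum_{j\ge1}\frac1j\Big(\sum_is_i^{2j}\Big)^m\le\mathcal D^m.
$$

Hence $W\le1+|\operatorname{tr}B|^m+2\mathcal D^m$. On $\mathcal D\le\eta r$ we have $|\operatorname{tr}B|\le\sqrt{r\mathcal D}\le\sqrt\eta\,r$. Using $r^{m-1}\le m!\,M$, we obtain on this event

$$
W\le1+2t_0^m+\sqrt\eta\,m!\,\frac Mr(\operatorname{tr}B)^2+2\eta\,m!\,M\mathcal D\,\mathbf 1_{\mathcal D>t_0}.
$$

The function $\operatorname{tr}B$ is $\sqrt r$-Lipschitz, so $\sqrt{M/r}\,\operatorname{tr}B$ is subgaussian with an absolute constant. Together with (C3) and Cauchy–Schwarz, this shows that $\mathbb E[e^{2W}\mathbf 1_{\mathcal D\le\eta r}]$ is bounded when $\eta=\eta(m)$ is small enough. ∎
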